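# Optimal Transport with Cyclic Symmetry and a Single Defect

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport (OT) between data consisting of $n$ identical sectors of $m$ points reduces to one $m\times m$ problem, as shown by Takeda, Akagi, Marumo, and Niwa. We ask what remains of this reduction when mass is rearranged inside just one sector. When only adjacent sectors exchange mass and the symmetric optimum is unique, we determine how far the defect spreads. For a defect of mass $\mu$, integer costs at most $U$, and large $n$, the worst-case radius is $\Theta(\min\{mU,m^2\mu\})$ sectors. This gives an exact pseudo-polynomial algorithm whose running time does not depend on $n$. We then show that deciding whether the defect lowers the optimal value is PSPACE-complete, even if only two entries of one marginal change, each by an arbitrarily small fraction. Under the Strong Exponential Time Hypothesis, the best possible dependence on $n$ is $n^{1\pm o(1)}$. Computing the optimal value remains PSPACE-hard for Euclidean and squared Euclidean costs on rotationally symmetric point sets in $\mathbb R^3$.

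## 1 Introduction

The discrete OT problem asks for the cheapest way to move one distribution of mass onto another. Its linear programming form (LOT) has one variable for each pair of points, so large instances call for algorithms that exploit structure in the input.

Takeda et al. (2023) exploit cyclic symmetry. They assume that each marginal consists of $n$ copies of an $m$-dimensional vector and that the cost matrix is block-circulant. LOT with this symmetry (C-LOT) reduces to an LOT of size $m\times m$, however large $n$ is. They also point out that real data often have an exactly symmetric cost but imperfect marginals. For entropic OT they handle this case by a warm start and leave its analysis open. They do not treat it for LOT.

In this paper, we study the most localized imperfection possible: all sectors are identical except one. We call the problem *C-LOT with a defect (D-LOT)* and ask the following question.

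> *Can D-LOT, like C-LOT, be solved in time essentially independent of the order $n$?*

One expects that it suffices to solve the symmetric problem and repair the plan near the defect. We find exactly how wide this repair must be, and we show that in the worst case there is no shortcut.

First, we prove a locality theorem. The repair can be confined to $O(\min\{mU,m^2\mu\})$ sectors, and this bound is attained up to a constant factor (Theorem 1). For large $n$, the answer to the question is therefore yes if either the defect or the costs are small integers.

Next, we prove that D-LOT is PSPACE-complete in general (Theorem 2). The main idea is that a defect creates a price that decreases linearly with distance. Identical sectors can decode this price into the bits of their own position, after which they cooperate to evaluate a quantified Boolean formula.

Finally, we realize the construction by points in $\mathbb R^3$, with no restriction on which points may exchange mass (Theorem 3).

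In summary, a change in two entries of one marginal turns a polynomial-time problem into a PSPACE-complete one. To our knowledge, neither the reach nor the complexity of a defect in C-LOT has been determined before.

## 2 Related Work

The closest work is Takeda et al. (2023). A related reduction of periodic minimum-cost flow to a static problem is due to Orlin (1984). Taşkesen et al. (2023) proved #P-hardness for another succinct form of OT, in which a marginal is a high-dimensional product distribution. Rebeschini and Tatikonda (2019) studied the decay of local perturbations in network flows with strongly convex costs, which excludes LOT.

Several hardness results are known for periodic structures. Orlin (1981) showed that periodic versions of many NP-complete problems are PSPACE-complete. Reachability is PSPACE-complete in finite periodic graphs (Wanke 1993), and in one dimension when the jumps are exponentially long (Fearnley and Jurdziński 2015). Minimum-cost flow over time is NP-hard by a reduction that uses long transit times (Klinz and Woeginger 2004); see Kamiyama (2026) for hardness in a fixed graph. Our instances are linear programs on a one-dimensional ring, and every jump has length at most one. Thus, neither integrality constraints nor long jumps are available to us.

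Our proofs borrow three ideas. The shortening argument in Theorem 1 is the hill-cutting technique for one-counter automata (Valiant and Paterson 1975). Cycles of coprime lengths are the standard extremal example for it (see Chistikov et al. 2016). The nested network in Section 6.2 adapts that of Zadeh (1973), which Disser and Skutella (2019) used as a counter. In their work, the counter advances during the run of an algorithm; here, all its states appear side by side in one optimal solution. Lastly, the principle that a narrow computation with access to a clock captures PSPACE is due to Cai and Furst (1991).

## 3 Preliminary

### 3.1 Notations

*Sectors* are indexed by $r\in\mathbb Z_n$. Sector $r$ contains sources $(i,r)$ and targets $(j,r)$ with $0\le i,j<m$, so there are $2m$ *types* of points. Moving a unit from $(i,r)$ to $(j,r+k)$ costs $C_{ijk}$, the $(i,j)$-th entry of a block $\mathbf C_k$.

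Masses are non-negative integers and are not normalized. Hence, every feasible transport or flow problem below has an integral optimal solution. All numbers, including $n$, are written in binary, and $L$ denotes the input length. We use flow decomposition and the successive shortest path algorithm as in Ahuja, Magnanti, and Orlin (1993).

### 3.2 LOT with Cyclic Symmetry (C-LOT)

Let the marginals be $(\boldsymbol\alpha,\dots,\boldsymbol\alpha)$ and $(\boldsymbol\beta,\dots,\boldsymbol\beta)$, where $\boldsymbol\alpha,\boldsymbol\beta\in\mathbb Z^m_{\ge0}$ have equal sums. By Takeda et al. (2023, Lemma 1 and Theorem 1), the optimal value is $n$ times that of

$$
\min_{\mathbf T_k\ge0}\ \sum_k\langle\mathbf C_k,\mathbf T_k\rangle\quad\text{s.t.}\quad\sum_k\mathbf T_k\mathbf 1=\boldsymbol\alpha,\quad\sum_k\mathbf T_k^\top\mathbf 1=\boldsymbol\beta. \tag{1}
$$

An optimal solution to (1) gives the blocks of an optimal block-circulant plan $\mathbf T^\circ$. Moreover, (1) has the same value as the *small LOT* between $\boldsymbol\alpha$ and $\boldsymbol\beta$ with cost $G_{ij}=\min_kC_{ijk}$.

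## 4 D-LOT: C-LOT with a Defect

Except in Theorem 3, only adjacent sectors exchange mass.

**Assumption 1.** We have $n\ge3$. The blocks $\mathbf C_{-1},\mathbf C_0,\mathbf C_1$ have integer entries in $[0,U]$, and transport with any other $k$ is forbidden.

A *defect* is a vector $\boldsymbol\delta\in\mathbb Z^m$ with $\sum_i\delta_i=0$ and $\boldsymbol\alpha+\boldsymbol\delta\ge0$. Its *mass* is $\mu=\|\boldsymbol\delta\|_1/2$. D-LOT is the LOT between

$$
\mathbf a=(\boldsymbol\alpha+\boldsymbol\delta,\boldsymbol\alpha,\dots,\boldsymbol\alpha),\qquad\mathbf b=(\boldsymbol\beta,\boldsymbol\beta,\dots,\boldsymbol\beta).
$$

It is feasible because each sector is balanced. We write $\mathrm{OT}_n(\boldsymbol\delta)$ for its optimal value and set

$$
\Delta_n=\mathrm{OT}_n(\boldsymbol\delta)-\mathrm{OT}_n(\mathbf 0).
$$

**Example 1 (Urban Planning).** Consider a ring of $n$ identical districts whose residents use services in their own or an adjacent district. If $\mu$ residents move house within one district, the total travel cost changes by $\Delta_n$.

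For the locality theorem, we also exclude ties.

**Assumption 2.** Problem (1) has exactly one optimal solution.

Without this assumption, a defect of mass one can change the plan in every sector (see Appendix A).

## 5 Fast Algorithm for Small Defects or Costs

### 5.1 Local Structure of an Optimal Solution

Take an optimal dual solution $(\mathbf w,\mathbf z)$ of the small LOT with $w_i=\min_j(G_{ij}-z_j)$. Then $|w_i-w_{i'}|\le U$ for all $i,i'$. The reduced costs $\bar C_{ijk}=C_{ijk}-w_i-z_j$ are non-negative and vanish on the support of $\mathbf T^\circ$.

Let $\mathcal R$ be the residual network of $\mathbf T^\circ$. Each allowed pair gives a *forward* arc from source to target, with cost $\bar C_{ijk}$ and infinite capacity. Each positive entry of $\mathbf T^\circ$ gives a *backward* arc with cost zero and that entry as its capacity.

A *$\boldsymbol\delta$-flow* is a flow in $\mathcal R$ with net outflow $\delta_i$ at source $(i,0)$ and zero elsewhere. Adding a $\boldsymbol\delta$-flow to $\mathbf T^\circ$ gives a plan for D-LOT, and every plan arises in this way. Thus,

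$$
\Delta_n=\langle\mathbf w,\boldsymbol\delta\rangle+\min\{\mathrm{cost}(f): f\text{ is a }\boldsymbol\delta\text{-flow}\}. \tag{2}
$$

The *displacement* of a walk is the sum in $\mathbb Z$ of the sector changes $-1,0,1$ along its arcs.

**Lemma 1.** *Under Assumptions 1 and 2, a walk in $\mathcal R$ that joins two points of the same type and has nonzero displacement costs at least $1$.*

*Proof.* Let $Z_{ijk}$ be the number of forward minus backward traversals of pairs of type $(i,j,k)$. The matrix $\sum_k\mathbf Z_k$ has zero row and column sums, and $Z_{ijk}\ge0$ wherever $T^\circ_{ijk}=0$. The cost of the walk is the non-negative integer $\sum C_{ijk}Z_{ijk}$. Its displacement is $\sum kZ_{ijk}$, so $\mathbf Z\ne0$. If the cost were zero, $(\mathbf T^\circ_k+\varepsilon\mathbf Z_k)_k$ would be a second optimal solution to (1) for small $\varepsilon>0$. ∎

**Theorem 1.** *Under Assumptions 1 and 2, let*

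$$
R_0=2m(2U+1),\qquad R=\min\{R_0,\,4m^2\mu\},\qquad n\ge2R_0+2.
$$

*Then D-LOT has an optimal plan that differs from $\mathbf T^\circ$ only on pairs with both ends in sectors $-R,\dots,R$. The value $\Delta:=\Delta_n$ does not depend on $n$. For $m\ge6$, $U\ge3$, and $\mu\ge1$, the radius $R$ is optimal up to an absolute constant factor among instances with defect mass at most $\mu$.*

*Proof.* We first prove the bound $R_0$. Let $\mathbf T$ be an optimal plan. Choose optimal dual potentials $(\mathbf u,\mathbf v)$ with $u_x=\min_y(C_{xy}-v_y)$, where $y$ ranges over the targets allowed for source $x$. All sources in sector $0$ have the same allowed targets, so their potentials differ by at most $U$.

View $\mathbf T-\mathbf T^\circ$ as a $\boldsymbol\delta$-flow, with positive entries on forward arcs and negative entries on backward arcs. Decompose it into cycles and paths between sources of sector $0$. The cycles have non-negative cost, so we discard them.

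Consider a path from $x$ to $x'$. On its forward arcs $\mathbf T$ is positive, so $C=u+v$. On its backward arcs $C\ge u+v$. Hence, its cost in $\mathcal R$ is at most

$$
(u_x-u_{x'})-(w_x-w_{x'})\le2U.
$$

Suppose that the path reaches displacement $R_0$. For each $j=0,\dots,2U$, consider its first visits to the displacements $2mj,\dots,2m(j+1)$. Two of these $2m+1$ points have the same type. By Lemma 1, the path contains $2U+1$ arc-disjoint subpaths of cost at least one, a contradiction. The same holds for $-R_0$.

The minimum in (2) is therefore attained in the subnetwork $\mathcal W$ on sectors $-R_0,\dots,R_0$. Because $n\ge2R_0+2$, no arc joins the two end sectors of $\mathcal W$. Thus, $\mathcal W$ and $\Delta_n$ do not depend on $n$.

Next, we prove the bound $4m^2\mu$. Run the successive shortest path algorithm in $\mathcal W$, starting from zero and sending one unit at a time. It ends with an optimal flow after $\mu$ steps, and it never creates a negative residual cycle. In each step, choose a cheapest residual walk between the selected endpoints that has the fewest arcs. This walk is a path.

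Suppose that the current flow is supported in sectors $-\rho,\dots,\rho$. Residual arcs outside this range are still those of $\mathcal W$. Assume that the highest sector of the chosen path is $H>\rho+4m^2$, and fix a visit to it. For $\rho<\ell\le H$, let $p_\ell$ be the last point in sector $\ell$ up to this visit, and let $q_\ell$ be the first such point from this visit on. Between $p_\ell$ and $q_\ell$, the path stays in sectors $\ell,\dots,H$.

There are only $4m^2$ pairs of types, so $(p_\ell,q_\ell)$ and $(p_{\ell'},q_{\ell'})$ have the same types for some $\ell<\ell'$. Replace the subpath from $p_\ell$ to $q_\ell$ by the subpath from $p_{\ell'}$ to $q_{\ell'}$, translated by $\ell-\ell'$ sectors. The translate lies in sectors $\rho+1,\dots,H$, so its arcs are available and keep their costs. The omitted arcs have non-negative costs. We obtain a walk that is no more expensive and has fewer arcs, a contradiction.

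The same argument applies on the negative side. Hence, $\rho$ starts at zero and grows by at most $4m^2$ per step. The optimality of $R$ is shown in Appendix B. ∎

### 5.2 Algorithm for D-LOT

Theorem 1 leads to a two-stage algorithm for LOT.

> **Algorithm 1: Exact Two-Stage Algorithm for D-LOT**
>
> **Require:** an instance satisfying the hypotheses of Theorem 1.
> 1. Solve the small LOT to obtain the blocks of $\mathbf T^\circ$ and integral potentials $(\mathbf w,\mathbf z)$.
> 2. Build $\mathcal R$ on sectors $-R,\dots,R$.
> 3. Compute a minimum-cost $\boldsymbol\delta$-flow $f$ in this network.
> 4. **Return** the blocks of $\mathbf T^\circ$, the correction $f$, and $\Delta=\langle\mathbf w,\boldsymbol\delta\rangle+\mathrm{cost}(f)$.

The network in line 2 has $O(m^2R)$ arcs. The running time is therefore polynomial in $m$, $\min\{\mu,U\}$, and the bit length of the masses and costs, and it does not depend on $n$. If $n<2R_0+2$, the whole instance has $O(m^3U)$ allowed pairs. Thus, polynomially bounded costs give a polynomial-time algorithm for every $n$.

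## 6 Hardness of D-LOT

We now show that the dependence on $\min\{\mu,U\}$ cannot be made polylogarithmic unless P = PSPACE. Recall that the Strong Exponential Time Hypothesis (SETH) states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $D$ variables cannot be solved in time $O(2^{(1-\varepsilon)D})$ (Impagliazzo and Paturi 2001).

**Theorem 2.** *Consider deciding whether $\Delta_n<0$ under Assumption 1.*

1. *The problem is PSPACE-complete. For every fixed $\eta>0$, it remains so when the hypotheses of Theorem 1 hold, $\boldsymbol\delta$ has two nonzero entries, and $|\delta_i|\le\eta\alpha_i$ for all $i$.*
2. *Under SETH, it cannot be solved in time $n^{1-\varepsilon}L^{O(1)}$ for any $\varepsilon>0$, even under Assumption 2.*

The exponent in the second statement is optimal. The explicit instance has $3nm^2$ allowed pairs, so the minimum-cost flow algorithm of Chen et al. (2022) solves it in time $n^{1+o(1)}L^{O(1)}$.

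### 6.1 From Cyclic Networks to D-LOT

A *cyclic network* is a directed multigraph $(V,E)$ in which each arc $e$ has a shift $k_e\in\{-1,0,1\}$, a capacity $u_e\in\mathbb Z_{\ge0}$, and a cost $c_e\in\mathbb Z_{\ge0}$. Loops must have nonzero shift. Its *lift* has nodes $V\times\mathbb Z_n$, and each arc $e=(v,v')$ gives the arcs $(v,r)\to(v',r+k_e)$.

We fix distinct nodes $s,s'$, where the total capacity entering $s'$ is at least $\mu$. In this section, a *flow* sends $\mu$ units from $(s,0)$ to $(s',0)$ in the lift.

We apply the standard transformation from flows to transport. Each lifted node becomes a source whose mass is its total entering capacity. Each lifted arc becomes a target of mass $u_e$, placed in the sector of its head. The defect is $\delta_s=\mu$, $\delta_{s'}=-\mu$. We equalize the numbers of source and target types by adding points of mass zero.

A source and a target are *incident* if the source is an end of the corresponding arc. Serving a target costs $c_e$ from its tail and $0$ from its head. All other allowed pairs cost an integer penalty $P\ge1$.

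**Lemma 2.** *Plans supported on incident pairs correspond bijectively to flows, with equal costs. Also, $\mathrm{OT}_n(\mathbf0)=0$. If every directed cycle of $(V,E)$ has positive cost, Assumption 2 holds.*

*Proof.* Let each target receive $f$ from its tail and $u_e-f$ from its head, where $0\le f\le u_e$. A source then ships its total entering capacity plus its net outflow under $f$. Hence, the source constraints are exactly flow conservation.

Without the defect, $f=0$ has cost zero. A zero-cost solution to (1) uses only incident pairs and defines a zero-cost circulation in $(V,E)$. If all cycles have positive cost, this circulation is zero. ∎

### 6.2 A Clock Driven by the Defect

We reduce from the PSPACE-complete problem of evaluating

$$
\Phi=Q_Dx_D\cdots Q_1x_1\ \varphi(x_1,\dots,x_D),
$$

where $Q_i\in\{\exists,\forall\}$, $D\ge2$, and $\varphi$ is in conjunctive normal form (Stockmeyer and Meyer 1973). Let $A\ge1$ be a polynomially bounded integer, fixed in Section 6.3, and set

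$$
N=2^D,\qquad\mu=1+AN(N-1)/2,\qquad n\ge N.
$$

The network has *clock nodes* $s_i,s'_i$ for $0\le i\le D$, with $s=s_D$ and $s'=s'_D$. For each level $i=1,\dots,D$, it has $A$ *taps*. A tap is a path $s_i\to p\to q\to s'_i$ with its own nodes $p,q$. There are also nodes $\mathrm{in}_D$ and $\mathrm{out}_D$.

The following table lists all arcs that meet clock nodes. Here, $h=2^{i-1}$, and shifts are zero unless stated.

| Name | Arcs | Capacity | Cost |
|---|---|---|---|
| straight | $s_i\to s_{i-1}$, $\ s'_{i-1}\to s'_i$ | $A(h-1)$ | $0$ |
| cross | $s_i\to s'_{i-1}$, $\ s_{i-1}\to s'_i$ | $A(h-1)$ | $4h-2$ |
| tap ends | $s_i\to p$, $\ q\to s'_i$ | $1$ | $2h-1$ |
| lanes | $s\to s$ (shift $1$), $\ s'\to s'$ (shift $-1$) | $N\mu$ | $2$ |
| triggers | $s\to\mathrm{in}_D$, $\ \mathrm{out}_D\to s'$ | $1$ | $2N-3$ |

All other arcs are called *inner*. They have capacity $1$ and cost $0$. They comprise the middle arcs $p\to q$ and the arcs added in Section 6.3.

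For a sector $r\in\{0,\dots,n-1\}$, let $t(r)=\max\{N-1-r,0\}$. Starting from $t_D=t(r)$, define for $i=D,\dots,1$

$$
(g_i,t_{i-1})=\begin{cases}(0,\ t_i)&\text{if }t_i<h,\\(1,\ 2h-1-t_i)&\text{if }t_i\ge h.\end{cases} \tag{3}
$$

The bits $g_i=g_i(r)$ form the reflected Gray code of $t(r)$, and $t_0=0$. Each step of (3) maps either half of $\{0,\dots,2h-1\}$ monotonically and bijectively onto $\{0,\dots,h-1\}$. Downward induction on $i$ gives the following property.

**(G)** The values $t\in\{0,\dots,N-1\}$ with prescribed bits $g_{i+1},\dots,g_D$ form an interval, which $t\mapsto t_i$ maps monotonically and bijectively onto $\{0,\dots,2^i-1\}$.

Define the integer

$$
K=4\mu(N-1)-2-\frac{AN(N-1)(2N-1)}3.
$$

**Lemma 3.** *Every flow costs at least $K$. A flow of cost $K$ satisfies the following condition.*

**(∗)** *In sector $r$, both ends of every level-$i$ tap carry $g_i(r)$. Both triggers carry $1$ in sector $0$ and $0$ elsewhere.*

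*Conversely, suppose that values in $[0,1]$ on the inner arcs, together with (∗), satisfy conservation at all non-clock nodes. Then they extend to a flow of cost $K$. The extension is zero on non-inner arcs outside sectors $0,\dots,N-1$.*

*Proof.* In each sector, set $\pi(s_i)=-2t_i$ and $\pi(s'_i)=2t_i$, and set $\pi=0$ at non-clock nodes. Let $\bar c=c+\pi(\text{tail})-\pi(\text{head})$. With $\sigma=2t_i-(2h-1)$, substitution of (3) gives these reduced costs.

| | straight | cross | tap ends |
|---|---|---|---|
| $g_i=0$ (so $\sigma<0$) | $0$ | $-2\sigma$ | $-\sigma$ |
| $g_i=1$ (so $\sigma>0$) | $-2\sigma$ | $0$ | $-\sigma$ |

Inner arcs have $\bar c=0$. Triggers have $\bar c=2N-3-2t(r)$, which is $-1$ in sector $0$ and positive elsewhere. Both lanes between $r$ and $r+1$ have $\bar c=2-2t(r)+2t(r+1)$. This is zero for $r\le N-2$ and positive otherwise, including between sectors $n-1$ and $0$.

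For every flow $f$, summing over the lifted arcs gives

$$
\mathrm{cost}(f)=4\mu(N-1)+\sum\bar c\,f\ \ge\ 4\mu(N-1)+\sum_{\bar c<0}\bar c\,u. \tag{4}
$$

Equality holds exactly when $f$ saturates all arcs with $\bar c<0$ and vanishes on all arcs with $\bar c>0$. In particular, equality implies (∗).

We evaluate the last sum in (4). The triggers contribute $-2$. In a sector with $g_i=1$, level $i$ contributes

$$
-\sigma\bigl(2A+4A(h-1)\bigr)=-2A(2h-1)\sigma.
$$

Sectors $r\ge N$ contribute nothing. By (G), $t_i$ takes each of its values $N/(2h)$ times in the other sectors. The positive values of $\sigma$ are $1,3,\dots,2h-1$, with sum $h^2$. Thus, level $i$ contributes $-ANh(2h-1)$ in total. Since $\sum_ih(2h-1)=(N-1)(2N-1)/3$, the right side of (4) is $K$.

For the converse, put $A\min\{t_i,h-1\}$ on both straight arcs and $A\max\{t_i-h,0\}$ on both cross arcs of level $i$. By (3),

$$
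\begin{aligned}
\min\{t_i,h-1\}+\max\{t_i-h,0\}+g_i&=t_i,\\
\min\{t_i,h-1\}-\max\{t_i-h,0\}&=t_{i-1}.
\end{aligned}
$$

By the first identity, level $i$ takes $At_i$ units from $s_i$ and delivers $At_i$ to $s'_i$. By the second, it delivers a net $At_{i-1}$ to $s_{i-1}$ and takes a net $At_{i-1}$ from $s'_{i-1}$. Since $t_0=0$, conservation holds at all clock nodes below level $D$.

Put $A\sum_{r<r'<n}t(r')$ on both lanes between $r$ and $r+1$. The constraints at $s$ and $s'$ now hold because $\mu=1+A\sum_rt(r)$. This flow respects the capacities, has the stated support, and satisfies the equality conditions of (4). ∎

### 6.3 Evaluating the Formula

Under (∗), each tap can be used as a *switch* from a node $X$ to a node $Y$. Take a level-$i$ tap in sector $r$, with middle arc $p\to q$.

- For the literal $\neg x_i$, add inner arcs $X\to p$ and $q\to Y$. By conservation, both carry $f(p\to q)-g_i(r)$. This can be any value in $[0,1-g_i(r)]$.
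- For the literal $x_i$, add inner arcs $X\to q$ and $p\to Y$. Both carry $g_i(r)-f(p\to q)$. This can be any value in $[0,g_i(r)]$.

Thus, a switch acts as a unit-capacity arc if its literal is true under $g(r)$, and it carries nothing otherwise. In the former case, we say that it *conducts*. An unused tap simply carries $g_i(r)$ on its middle arc. We call an ordinary inner arc a *wire*.

Each sector has nodes $\mathrm{in}_i,\mathrm{mid}_i,\mathrm{out}_i$ for $0\le i\le D$. We connect them as follows, using fresh intermediate nodes for each connection.

1. **Clauses.** Join $\mathrm{in}_0$ to $\mathrm{out}_0$ by one stage per clause of $\varphi$, in series. A stage consists of parallel switches for the literals of its clause.
2. **Existential quantifiers.** If $Q_i=\exists$, add wires $\mathrm{in}_i\to\mathrm{in}_{i-1}$ and $\mathrm{out}_{i-1}\to\mathrm{out}_i$.
3. **Universal quantifiers.** If $Q_i=\forall$, add switches $\mathrm{in}_i\to\mathrm{in}_{i-1}$ and $\mathrm{out}_{i-1}\to\mathrm{mid}_i$ for $\neg x_i$. Also add switches $\mathrm{mid}_i\to\mathrm{in}_{i-1}$ and $\mathrm{out}_{i-1}\to\mathrm{out}_i$ for $x_i$.
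4. **Rails.** For $X\in\{\mathrm{in}_i,\mathrm{mid}_i,\mathrm{out}_i\}$ and $r'=r\pm1$, join $(X,r)$ to $(X,r')$ by one stage for each $j>i$, in series. Stage $j$ consists of two parallel paths of two switches. One path tests $x_j$ in sector $r$ and then in sector $r'$. The other does the same for $\neg x_j$. For $i=D$, the rail is a wire.

A level-$i$ rail can be traversed exactly when $g_j(r)=g_j(r')$ for all $j>i$. The pattern is the same in every sector, has polynomial size, and uses only shifts $-1,0,1$. We let $A$ be the number of switches per sector, so that every switch can have its own tap.

Let $\mathcal H$ be the directed graph of wires and conducting switches in the lift.

**Lemma 4.** *The graph $\mathcal H$ has a path from $(\mathrm{in}_D,0)$ to $(\mathrm{out}_D,0)$ if and only if $\Phi$ is true. In that case, it has such a path within sectors $0,\dots,N-1$.*

*Proof.* For an assignment $\xi$ to $x_{i+1},\dots,x_D$, let $B(\xi)$ be the set of sectors whose bits $g_{i+1},\dots,g_D$ equal $\xi$. By (G) and the monotonicity of $t(r)$, it is a nonempty interval.

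The traversable level-$i$ rails are exactly those between adjacent sectors in the same $B(\xi)$. Hence, the copies of $\mathrm{in}_i$ over $B(\xi)$ are mutually reachable. We contract them to a node $\mathrm{in}_i(\xi)$, do the same for $\mathrm{mid}_i$ and $\mathrm{out}_i$, and delete the rails. This preserves reachability among these nodes.

The remaining graph is built recursively from graphs $\Gamma_i(\xi)$, each entered only at $\mathrm{in}_i(\xi)$ and left only at $\mathrm{out}_i(\xi)$. The graph $\Gamma_0(\xi)$ can be crossed exactly when $\varphi(\xi)$ holds. For $i\ge1$, the graph $\Gamma_i(\xi)$ connects the disjoint graphs $\Gamma_{i-1}(0,\xi)$ and $\Gamma_{i-1}(1,\xi)$. They are in parallel if $Q_i=\exists$ and in series if $Q_i=\forall$.

By induction, $\Gamma_i(\xi)$ can be crossed exactly when $Q_ix_i\cdots Q_1x_1\,\varphi(x_1,\dots,x_i,\xi)$ is true. The case $i=D$ is the first claim. Each $B(\xi)$ meets $\{0,\dots,N-1\}$ in a nonempty interval, so the same argument applies within these sectors. ∎

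### 6.4 Proof of Theorem 2

We first prove membership in PSPACE. A nondeterministic algorithm guesses an integral plan one sector at a time, checks the marginals, and accumulates the cost. It stores only the blocks leaving the first two and the latest three sectors. It accepts if the total is below $\mathrm{OT}_n(\mathbf0)$, which it computes from the small LOT. This uses polynomial space, so Savitch's theorem applies.

Next, we prove hardness. Under (∗), the inner arcs admit feasible values exactly when one unit can be sent from $(\mathrm{in}_D,0)$ to $(\mathrm{out}_D,0)$ in $\mathcal H$. By Lemmas 3 and 4 and integrality, the following holds for every $n\ge N$:

$$
\begin{aligned}
\Phi\text{ true}&\implies\text{some flow within sectors }0,\dots,N-1\text{ costs }K,\\
\Phi\text{ false}&\implies\text{every flow costs at least }K+1.
\end{aligned} \tag{5}
$$

To remove ties, let $\Lambda=1+N\sum_{e\in E}u_e$ and replace each $c_e$ by $\Lambda c_e+1$. Set $K'=\Lambda(K+1)-1$. By (5), a flow of new cost at most $K'$ exists exactly when $\Phi$ is true.

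Apply Lemma 2 with $P=K'+1$. Assumption 2 holds because all arc costs are positive. An integral plan that uses a non-incident pair costs more than $K'$. Therefore, $\Delta_n\le K'$ exactly when $\Phi$ is true.

Finally, multiply all transport costs by $2\mu$, and then add $2K'+1$ to every allowed pair whose source has type $s'$. This preserves the optimal plans and Assumption 2. It changes $\Delta_n$ to $\mu(2\Delta_n-2K'-1)$, which is nonzero and is negative exactly when $\Phi$ is true.

The masses and costs have polynomially many bits and do not depend on $n$. We may therefore take $n=\max\{N,2R_0+2\}$. The lanes give $\alpha_s,\alpha_{s'}\ge N\mu$, and dummy variables ensure $N\ge1/\eta$. This proves the first statement.

For the second, take a $k$-SAT formula, make all quantifiers existential, and choose $n=N=2^D$. Then $L$ is polynomial in $D$, and the excluded running time would be $2^{(1-\varepsilon)D}D^{O(1)}$ for every fixed $k$. ∎

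Note that the hardness extends to entropic OT, with regularizer $\lambda\sum T(\log T-1)$, when $\lambda$ is part of the input. For total mass $M$, this regularizer varies by at most $2\lambda M\log(nm)$ over all plans. A value of $\lambda$ with polynomially many bits makes this less than one, which preserves the sign of $\Delta_n$.

## 7 Hardness for Euclidean Costs

The preceding instances have designed costs and forbidden pairs. Neither feature is essential. Let $\mathbf P$ be the rotation of $\mathbb R^3$ by $2\pi/n$ about the third axis.

**Theorem 3.** *Fix $\gamma\in\{1,2\}$. Given $n,\boldsymbol\alpha,\boldsymbol\beta,\boldsymbol\delta$ and points $\mathbf x_i,\mathbf y_j\in\mathbb Q^3$, let*

$$
C_{ijk}=\|\mathbf x_i-\mathbf P^k\mathbf y_j\|_2^\gamma\qquad(k\in\mathbb Z_n),
$$

*with all pairs allowed. Deciding whether $\mathrm{OT}_n(\boldsymbol\delta)$ is at most a given rational number is PSPACE-hard, even if $\boldsymbol\delta$ has two nonzero entries.*

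Appendix C gives the proof. It draws the network of Section 6 in a grid, bends the grid into a ring, and encodes the costs by small displacements of the targets.

## 8 Discussions and Limitations

Our results are worst-case statements, and we report no experiments. Several questions remain.

(I) Algorithm 1 needs Assumption 2 and $n\ge2R_0+2$. We do not know whether time polynomial in $\mu$ and $L$ is possible without these conditions.

(II) The hard instances use numbers that are exponential in the number of variables of $\Phi$. Under Assumptions 1 and 2, Section 5.2 shows that polynomially bounded costs would not suffice unless P = PSPACE. Our lower bounds therefore do not conflict with the practical speedups reported by Takeda et al. (2023).

(III) Theorem 3 uses the third dimension to avoid crossings. The planar case remains open, as does the case of fixed $m$.

## 9 Conclusion

We determined the effect of a single defective sector on OT with cyclic symmetry. With nearest-neighbor transport and a unique symmetric optimum, its influence extends over $\Theta(\min\{mU,m^2\mu\})$ sectors in the worst case, which gives an exact algorithm independent of the order of symmetry. Within that range, the optimal plan can evaluate an arbitrary quantified Boolean formula. Hence, unless P = PSPACE, the polynomial-time reduction of C-LOT to a small problem has no exact counterpart once two entries of a marginal may deviate.

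---

# Appendices

## A Counter-Example to Locality without Assumption 2

Consider the cyclic network with arcs $s\to v$ and $v\to v$ of shift $1$ and an arc $v\to s'$ of shift $0$. All three have capacity $1$ and cost $0$. Apply Lemma 2 with $\mu=P=1$. The only plan of cost zero corresponds to the path

$$
(s,0)\to(v,1)\to(v,2)\to\dots\to(v,n-1)\to(v,0)\to(s',0).
$$

It differs in every sector from the optimal symmetric plan given by the zero flow.

## B Optimality of the Radius in Theorem 1

Set

$$
p=\lfloor m/2\rfloor-1,\qquad J=\min\bigl\{\lfloor(U-1)/2\rfloor,\ \mu(p+1)-1\bigr\}.
$$

The network has two directed cycles, whose arcs have capacity $\mu$. The first has arcs $a_i\to a_{i+1}$ of shift $1$ for $i\in\mathbb Z_p$. The second has arcs $b_i\to b_{i-1}$ of shift $-1$ for $i\in\mathbb Z_{p+1}$. The cycle arcs entering $a_0$ and $b_0$ cost $1$, and the others cost $0$. Add a bridge $a_0\to b_{Jp}$ with shift $0$, capacity $1$, and cost $0$.

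There are $2p+2\le m$ arcs. Apply Lemma 2, padded to $m$ types, with $s=a_0$, $s'=b_0$, $P=U$, and defect mass

$$
\mu'=\lfloor J/(p+1)\rfloor+1\le\mu.
$$

Assumptions 1 and 2 hold. Let $n\ge2R_0+2$.

A path from $(s,0)$ to $(s',0)$ in the lift takes $jp$ steps on the first cycle for some $j\ge0$, crosses a bridge, and follows the second cycle. If its numbers of steps on the two cycles differ, one of them is at least $n$, and the path costs at least $\lfloor n/(p+1)\rfloor\ge U$. Otherwise, $jp\equiv Jp\pmod{p+1}$, that is, $j\equiv J\pmod{p+1}$. We call this path *route $j$*. Its cost

$$
\kappa(j)=j+\lceil jp/(p+1)\rceil\le2j
$$

is strictly increasing in $j$, and $\kappa(J)<U$.

For any plan $\mathbf T$, decompose $\mathbf T-\mathbf T^\circ$ into paths of total weight $\mu'$ and cycles of non-negative cost. A path that uses a non-incident pair costs at least $U$. Each route has weight at most one because of its bridge. Exactly $\mu'$ routes have $j\le J$. They can be used simultaneously and are strictly cheaper than all other paths.

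Hence, every optimal plan uses route $J$ and differs from $\mathbf T^\circ$ in sector $Jp<n/2$. Since $Jp=\Omega(\min\{mU,m^2\mu\})$, the claim follows. ∎

## C Proof of Theorem 3

We start from the network of Sections 6.2 and 6.3 with its original costs, so that (5) holds. Let $n=\max\{N,63\}$.

**Drawing the network in a grid.** Subdivide every arc of nonzero shift into three arcs with the same capacity and the same total cost, of which only the middle one has nonzero shift. Number the nodes $0,\dots,W-1$ so that, for each middle arc, the end in the earlier sector has the larger number. This is possible because the middle arcs share no nodes.

Give $(v,r)$ the abscissa $v+rW$ modulo $nW$. The ends of each arc then differ in abscissa by between $1$ and $W-1$. Number the arcs $1,\dots,|E|$, and make two replacements.

- Replace the node at abscissa $x$ by the bar of grid points $(x,0,z)$, $1\le z\le|E|$. Join consecutive points in both directions, with cost $0$ and capacity $\mu+\sum_eu_e$.
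- Replace a copy of arc $e$ from $x$ to $x'$ by the grid path
$$
(x,0,e)\to(x,1,e)\to\dots\to(x',1,e)\to(x',0,e).
$$
Each step has capacity $u_e$. The first costs $c_e$, and the others cost $0$.

Different arcs use different heights. Copies of the same arc are disjoint because their horizontal length is less than $W$. We take the bottom points of the bars of $(s,0)$ and $(s',0)$ as terminals.

A bar can carry all the flow entering its node, so the minimum flow cost is unchanged. We now have a cyclic network of polynomial size whose lifted arcs are unit grid edges. From here on, $u_e$ and $c_e$ refer to this network.

**Bending the grid.** Let $\varrho=nW/(2\pi)\ge10$ and

$$
\Psi(x,y,z)=\bigl((\varrho+y)\cos(x/\varrho),\ (\varrho+y)\sin(x/\varrho),\ z\bigr).
$$

Translation by $W$ becomes the rotation $\mathbf P$. Take two points with $y,y'\in[0,1]$ and abscissa difference $\theta$, reduced so that $|\theta|\le\pi\varrho$. The squared distance between their images is

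$$
4(\varrho+y)(\varrho+y')\sin^2\frac{\theta}{2\varrho}+(y-y')^2+(z-z')^2.
$$

Thus, $\Psi$ multiplies distances by a factor between $2/\pi$ and $1.1$.

**Placing the points.** Use the masses and defect of Section 6.1, and put each source at the image of its node. Let

$$
\varepsilon=\frac1{20(K+1+\max_ec_e)}.
$$

Move a point along the image of arc $e$, from its midpoint to its head. Its cost from the tail minus its cost from the head increases continuously from $0$ to at least $(2/\pi)^2$. Put the target of $e$ where this difference equals $\varepsilon c_e$. This placement commutes with $\mathbf P$.

The target is within distance $0.55$ of its head. Before bending, it is at distance at least $1$ from every non-incident grid point. After bending, this distance exceeds $0.63$. For both values of $\gamma$, serving the target from a non-incident source therefore costs at least $1/20\ge\varepsilon(K+1)$ more than serving it from its head.

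Subtract from each column of the cost matrix the cost from the head. This lowers the cost of every plan by the same constant $nH$, where $H$ is the sum, over one sector, of $u_e$ times that cost. Head pairs now cost $0$, tail pairs cost $\varepsilon c_e$, and all other pairs of points with positive mass cost at least $\varepsilon(K+1)$. By the bijection in Lemma 2, (5), and integrality,

$$
\Phi\text{ true}\implies\mathrm{OT}_n(\boldsymbol\delta)\le nH+\varepsilon K,\qquad
\Phi\text{ false}\implies\mathrm{OT}_n(\boldsymbol\delta)\ge nH+\varepsilon(K+1).
$$

**Rounding.** The total mass, the diameter of the point set, and $1/\varepsilon$ are at most exponential in a polynomial of $|\Phi|$. Rounding the points of one sector to polynomially many bits therefore changes the cost of every plan by less than $\varepsilon/8$. These coordinates can be computed in polynomial time, using bisection for the targets. We also compute a rational threshold within $\varepsilon/8$ of $nH+\varepsilon(K+\tfrac12)$. It separates the two cases, which completes the reduction. ∎
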